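\documentclass[11pt]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Qb}{\overline{\mathbb{Q}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\ann}{\operatorname{ann}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}{\noindent Proof: }
\newcommand{\epf}{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title{The Determining Rank of a Very General $n$-D System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent This paper studies the least rank $\rho$ of a sub-lattice of $\Z^n$ on which the values of a trajectory of an $n$-D system determine it everywhere. The system has $k$ attributes and $\ell$ laws of degree $d\geq 2$, all of whose coefficients are algebraically independent. Its degree of autonomy $s=\ell-k+1$ is assumed to lie between $1$ and $n$, and suggests the value $e=n-s$ for $\rho$. We prove that $\rho\geq\min\{n,\max(e+1,\,2e+2-k)\}$, with equality if $n\leq 9$ or $k\leq 7$. In high dimensions there is a further obstruction, at the points where the matrix of laws attains its largest corank $t$. For $k\leq n^{4/3}$ we prove that
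\[
\rho=\min\Big\{n,\ \max\Big(2e+2-k,\ n-\frac{2s}{\max(t,2)}\Big)\Big\}+O(n^{2/3}),
\]
and that the exponent $2/3$ cannot be lowered.
\end{abstract}

\maketitle

{\tiny \hspace{1cm}AMS classification: 39A14, 93B25, 13P25, 14C05}

\section{Introduction}

This paper is about the initial data of an autonomous multidimensional ($n$-D) system. Such a system is the set $B$ of trajectories $w:\Z^n\rightarrow\C^k$ that satisfy $\ell$ linear partial difference equations with constant coefficients, called its laws. We say that a sub-lattice $L\subset\Z^n$ {\em determines} $B$ if two trajectories that agree on $L$ are equal. The least rank of such a sub-lattice is the {\em determining rank} $\rho$ of $B$.

The degree of autonomy, due to Wood-Rogers-Owens \cite{wo} and Napp-Rocha \cite{nr}, answers the opposite question, of how large a sub-lattice can carry free data. It equals the codimension of the characteristic variety. Shankar and Rocha \cite{sr} find its generic value to be $s=\ell-k+1$ when $1\leq s\leq n$, and no nonzero system with $\ell$ laws has a larger one. In this sense general laws are maximally efficient. In Section 4 of their paper they also ask whether the values on a proper sub-lattice determine a trajectory. They interpret their results as saying that, generically, this happens on a sub-lattice that is as small as possible. In both of their examples, $\rho$ equals the dimension $e=n-s$ of the characteristic variety.

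We show how far their theorem extends from free data to determining data. We take laws of degree $d\geq2$ which are {\em very general}, meaning that all their coefficients are algebraically independent over $\mathbb{Q}$. Then no sub-lattice of rank $e$ determines the system, although this rank is attained by special laws. Nor does any proper sub-lattice of rank less than
\[
\alpha=2e+2-k.
\]
Below this rank there are two exponential trajectories that the sub-lattice cannot tell apart. For $k=1$ the number $\alpha$ is the familiar $2e+1$ of Whitney's embedding theorem \cite{wh}. These two lower bounds give the exact value of $\rho$ when $n\leq9$, and when $k\leq7$.

They do not give the exact value in general, and they fail to do so already for $n=30$. Let $t$ be the largest corank of the matrix of laws at a point of $(\C^*)^n$. Such a point supports many trajectories that are products of an exponential and a quadratic polynomial, and these produce a second threshold
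\[
\beta=n-\frac{2s}{\max(t,2)}.
\]
The main result, Theorem \ref{thm:main}, is that for $k\leq n^{4/3}$ there is no third threshold of the order of $n$: the determining rank equals $\min\{n,\max(\alpha,\beta)\}$ up to an error $O(n^{2/3})$. An error of this order does occur. The theorem also shows that $\rho=\min(n,\alpha)$ exactly whenever $k\leq\frac56e-Ce^{2/3}$, for an absolute constant $C$, and that $\frac56$ is the best constant here.

Sets on which trajectories are determined are called characteristic sets by Valcher \cite{v}. The closest earlier result in systems theory is due to Mukherjee and Pal \cite{mp}, who construct characteristic sets from finitely many parallel translates of a sub-lattice whose rank is the Krull dimension of the system. We allow only the sub-lattice itself, as in the question of \cite{sr}. The coarsest lattice of Pal and Shankar \cite{ps} is a different invariant, as it determines the laws of the system and not its individual trajectories.

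In geometric terms our problem concerns the fibres of a monomial projection of the characteristic variety. For generic linear projections of smooth varieties, Mather \cite{m} showed that the fibres have the expected length in low dimensions. Lazarsfeld \cite[Proposition 7.2.17]{l} and Beheshti-Eisenbud \cite[Proposition 2.2]{be} showed that they can be much longer in high dimensions (see also Ran \cite{r}), and Proposition \ref{prop:tangent} below adapts their idea. The upper bounds in these works do not apply here. Our variety may be singular, our projections form a discrete set, and we need the kernel vectors along a fibre to be linearly independent. We argue instead from a smallest trajectory that vanishes on the sub-lattice. The key step is an estimate for the dimension of the set of finite local algebras whose proper principal ideals are all small (Lemma \ref{lem:small}). Its leading term reproduces the threshold $\beta$.

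\medskip

\noindent Remark: The degree bound $d$ is fixed throughout. We do not pass to the direct limit over $d$ that is used in \cite{sr}, because there every neighbourhood of a matrix $R$ contains matrices $(1+\epsilon\sigma_1)R$, $\epsilon\neq0$, and their degree of autonomy is at most 1.

\section{Sub-lattices and modes}

Let $A=\C[\sigma_1^{\pm1},\ldots,\sigma_n^{\pm1}]$ be the coordinate ring of the torus $T=(\C^*)^n$. It acts on functions on $\Z^n$ by shifts, $(\sigma^aw)(a')=w(a+a')$. As in \cite{sr}, the degree of $\sigma^a$ is $|a_1|+\cdots+|a_n|$, and $A(d)$ is the span of the monomials of degree at most $d$. Let $\M=\M_{\ell,k}(d)$ be the affine space of $\ell\times k$ matrices with entries in $A(d)$. A matrix $R\in\M$ defines a behavior, a module and a characteristic variety,
\[
B=\{w:\Z^n\rightarrow\C^k ~|~ Rw=0\},\qquad M=A^k/A^\ell R,\qquad V=\{x\in T ~|~ \ker R(x)\neq0\}.
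\]
The variety $V$ is the support of $M$. Every $v\in\ker R(x)$ gives an exponential trajectory $a\mapsto x^av$. The pairing $\langle w,g\rangle=(gw)(0)$, $g\in A^k$, identifies $B$ with the $\C$-linear dual of $M$.

\medskip

\noindent Definition: A sub-lattice is any subgroup $L$ of $\Z^n$, and it is proper if $L\neq\Z^n$. It determines $B$ if $0$ is the only trajectory in $B$ that vanishes on $L$. The determining rank $\rho(B)$ is the least rank of a sub-lattice that determines $B$. Thus $\rho(B)\leq n$.

\medskip

\noindent Notation: In Sections 2 to 4 we assume that $d\geq2$ and $1\leq \ell-k+1\leq n$. We set
\[
s=\ell-k+1,\qquad e=n-s,\qquad t=\max\{q\in\Z ~|~ 1\leq q\leq k,\ q(s+q-1)\leq n\},
\]
and $\alpha=2e+2-k$, $\beta=n-2s/\max(t,2)$. Note that $e\leq\beta<n$. For a sub-lattice $L$ we set
\[
m=\operatorname{rank}L,\qquad c=n-m,\qquad b=m-e=s-c.
\]
Let $A_L$ be the subring of $A$ spanned by the $\sigma^a$, $a\in L$, and let $H=\{x\in T ~|~ x^a=1 \text{ for all } a\in L\}$.

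Choose a basis $\gamma_1,\ldots,\gamma_n$ of $\Z^n$ and positive integers $\nu_i$ such that $\nu_1\gamma_1,\ldots,\nu_m\gamma_m$ is a basis of $L$. In the coordinates
\begin{equation}\label{eq:yz}
y_i=\sigma^{\gamma_i}\quad(1\leq i\leq m),\qquad z_i=\sigma^{\gamma_{m+i}}\quad(1\leq i\leq c)
\end{equation}
on $T$, the cosets of $H$ are given by fixing the values of the $y_i^{\nu_i}$. They are smooth of dimension $c$, and $H\neq\{1\}$ when $L$ is proper.

\medskip

We call $R$ {\em very general} if its coordinates in $\M$ are algebraically independent over $\mathbb{Q}$. Almost every complex matrix, and almost every real matrix, has this property. A constructible subset of $\M$ defined over $\Qb$ contains a given very general $R$ if and only if it is Zariski dense. We use this in two ways.

\medskip

\noindent {\em Counting.} Let $P$ be a constructible set, each point of which imposes $\nu$ independent linear conditions on $R$, everything being algebraic and defined over $\Qb$. The incidence set in $P\times\M$ has dimension $\dim P+\dim\M-\nu$. Hence the points of $P$ whose conditions are satisfied by a very general $R$ form a set that is empty or has dimension at most $\dim P-\nu$.

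\medskip

\noindent {\em Persistence.} Let $F(R,u)$ be a holomorphic map that vanishes at $(R_0,u_0)$, and whose derivative in $u$ is surjective there. By the implicit function theorem, $F(R,u)=0$ has a solution near $u_0$ for every $R$ near $R_0$. Suppose that this implies a property of $R$ which is constructible and defined over $\Qb$. Then the property holds on a dense Zariski open set, and for every very general $R$.

\medskip

All the sets to which we apply these principles are described by polynomial conditions over $\Qb$ and quantifiers, so they are constructible by Chevalley's theorem.

For $x\in T$, let $\mathfrak{p}_x$ be the maximal ideal of $A_L$ generated by the $\sigma^a-x^a$, $a\in L$. Every maximal ideal of $A_L$ is of this form, and $A/\mathfrak{p}_xA$ is the coordinate ring $\C[xH]$ of the coset $xH$. Set
\[
M[x]=M/\mathfrak{p}_xM,\qquad B[x]=\{w\in B ~|~ \sigma^aw=x^aw \text{ for all } a\in L\}.
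\]
Then $B[x]$ is an $A$-submodule of $B$, and is the dual of $M[x]$. We call its elements {\em modes}. A mode vanishes on $L$ if and only if it vanishes at $0$.

\begin{lemma}\label{lem:modes}
(i) If $L$ determines $B$, then $\dim_\C M[x]\leq k$ for every $x\in T$.

(ii) If $M$ is finitely generated over $A_L$, and $L$ does not determine $B$, then there is a nonzero mode $w$ with $w(0)=0$.
\end{lemma}

\pf (i) The map $w\mapsto w(0)$ embeds $B[x]$ in $\C^k$.

(ii) The trajectories that vanish on $L$ form the dual of the cokernel $Q$ of $A_L^k\rightarrow M$. So $Q$ is a nonzero finitely generated $A_L$-module, and by Nakayama's lemma $Q/\mathfrak{p}_xQ\neq0$ for some $x$. A nonzero functional on this quotient is the required mode. \epf

\noindent Definition: A sub-lattice $L$ is {\em admissible} if every nonzero $\omega\in\Z^n$ orthogonal to $L$ has at most $s$ coordinates of maximal absolute value.

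\medskip

A coordinate sub-lattice (one generated by some of the unit vectors) of rank $m\geq e$ is admissible, since $c\leq s$. So is each of its subgroups of finite index.

\begin{lemma}\label{lem:finite}
If $R$ is very general and $L$ is admissible, then $M$ is finitely generated over $A_L$.
\end{lemma}

\pf It suffices to show that the affine morphism $V\rightarrow\operatorname{Spec}A_L$ is proper, for it is then finite. Suppose it is not. By the valuative criterion, $V$ has a point $x$ over a discretely valued extension of $\C$ for which $\omega=(\operatorname{ord}x_1,\ldots,\operatorname{ord}x_n)$ is nonzero and orthogonal to $L$. Let $\mu=\max|\omega_i|$ and $J=\{i ~|~ |\omega_i|=\mu\}$, so that $|J|\leq s$.

The monomials of degree at most $d$ have order at least $-d\mu$ at $x$. Equality holds precisely for the products of $d$ factors from $\{\sigma_i^{-\operatorname{sign}\omega_i}\}_{i\in J}$. The corresponding terms of $R$ make up a matrix $R'$ of forms of degree $d$ in $|J|$ variables, whose coefficients are algebraically independent. Multiply $R(x)$ by the $d\mu$-th power of a uniformiser, and reduce to the residue field. We find that $R'(u)v=0$ has a solution $(u,v)\in\mathbb{P}^{|J|-1}\times\mathbb{P}^{k-1}$ over that field, and hence over $\C$. But this product has dimension at most $s+k-2=\ell-1$, and each of its points imposes $\ell$ independent conditions on $R'$. This contradicts counting. \epf

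\begin{lemma}\label{lem:corank}
If $R$ is very general, then the maximum of $\dim\ker R(x)$, $x\in T$, equals $t$.
\end{lemma}

\pf The pairs $(x,W)$, with $W$ a subspace of $\C^k$ of dimension $q$, form a variety of dimension $n+q(k-q)$. The equation $R(x)W=0$ imposes $\ell q$ independent conditions. If it has a solution, then $q(s+q-1)\leq n$ by counting, and so $q\leq t$.

Conversely, let $Z$ be an $(s+t-1)\times t$ matrix whose entries are distinct elements of $\{\sigma_1-1,\ldots,\sigma_n-1\}$, and let $R_0$ be the block matrix $\diag(Z,I_{k-t})$. For $(R,x)$ near $(R_0,1)$, let $F(R,x)$ be the Schur complement of the lower right $(k-t)\times(k-t)$ block of $R(x)$. It vanishes exactly when $R(x)$ has corank $t$. As $F(R_0,x)=Z(x)$ is a submersion, persistence applies. \epf

\section{Trajectories that vanish on a sub-lattice}

In this section $R$ is very general. We give four obstructions, each valid for arbitrary sub-lattices, admissible or not. The simplest instance is the following.

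\medskip

\noindent {\bf Example} (3-D scalar systems with two laws): Here $s=2$, and $V$ is a curve in $(\C^*)^3$. The degree of autonomy suggests that a trajectory is determined by its values on a line. However, the projection of $V$ to the first two coordinates identifies two distinct points $x$ and $x'$, by the proof of Proposition \ref{prop:double} below. The trajectory $a\mapsto x^a-x'^a$ then vanishes on the whole plane $\Z^2\times0$. The same happens for every other plane, so $\rho=3$.

\begin{proposition}\label{prop:e}
A sub-lattice of rank $m\leq e$ does not determine $B$.
\end{proposition}

\pf As $c\geq s$, the group $H$ contains a subtorus $H'$ of dimension $s$. After renumbering the coordinates, the projection of $H'$ to the first $s$ of them is a finite covering of $(\C^*)^s$. Let the first $k$ rows of $R_0$ form the diagonal matrix with entries $\sigma_1^2-j^2$, $1\leq j\leq k$. Let its other $s-1$ rows be $(\sigma_i-1)(1,\ldots,1)$, $2\leq i\leq s$.

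Choose a point of $H'$ above each of the $2k$ points $(\pm j,1,\ldots,1)$. Together with the $j$-th unit vector $v$, it solves the equation $R_0(x)v=0$ on $H'\times\{v ~|~ v_j=1\}$. Up to nonzero factors, the differentials of the $\ell$ components of this equation are $dx_1,\ldots,dx_s$ and the $dv_i$, $i\neq j$. These are independent. By persistence, $V\cap H'$ has at least $2k$ points. They give $2k$ independent exponential trajectories in $B[1]$, and Lemma \ref{lem:modes}(i) applies. \epf

\noindent Remark: In particular $V$ is nonempty. By Macaulay's bound for maximal minors, its codimension is at most $s$. By Lemma \ref{lem:finite}, applied to a coordinate sub-lattice of rank $e$, its dimension is at most $e$. So the degree of autonomy of $B$ is $s$, in agreement with \cite{sr}.

\begin{proposition}\label{prop:double}
A proper sub-lattice of rank $m<\alpha$ does not determine $B$.
\end{proposition}

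\pf By Proposition \ref{prop:e} we may assume that $c<s\leq\ell$. The inequality $m\leq2e+1-k$ is equivalent to
\begin{equation}\label{eq:room}
2(\ell-c)\leq m+k-1.
\end{equation}
Fix $h\in H\setminus\{1\}$, say with $h_1\neq1$. The values and first derivatives of an element of $A(2)$ at the two points $1$ and $h$ can be prescribed arbitrarily. Indeed, consider $g(\sigma_1)+\sum_{i\geq2}g_i(\sigma_1)\sigma_i$, where the $g_i$ are polynomials of degree at most 1, and $\sigma_1g$ is a polynomial of degree at most 3. The $g_i$ fix the derivatives in $\sigma_2,\ldots,\sigma_n$. Hermite interpolation for $g$ then fixes the values and the derivatives in $\sigma_1$.

Let $X$ be the manifold of triples $(x,x',v)\in T\times T\times\C^k$ with $x'/x\in H\setminus\{1\}$ and $v_1=1$. Let $u_0=(1,h,(1,0,\ldots,0))$. Write $(y,z)$ and $(y',z')$ for the coordinates (\ref{eq:yz}) of $x$ and $x'$. Near $u_0$ each $y_i'$ is a constant multiple of $y_i$, and $y,z,z',v_2,\ldots,v_k$ are local coordinates on $X$.

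By the first paragraph, we can choose $R_0$ so that $R_0(x)v$ and $R_0(x')v$ vanish at $u_0$, and so that the differentials of their components are any prescribed forms in $(dy,dz,dv)$ and in $(dy,dz',dv)$ respectively. For $R_0(x)v$ we take the $c$ forms $dz_i$, and $\ell-c$ of the $m+k-1$ forms $dy_i,dv_i$. For $R_0(x')v$ we take the $c$ forms $dz'_i$, and another $\ell-c$ of the forms $dy_i,dv_i$. This is possible by (\ref{eq:room}), and the $2\ell$ forms are independent.

By persistence there is a point of $X$ with $R(x)v=R(x')v=0$. Then $a\mapsto(x^a-x'^a)v$ is a nonzero trajectory that vanishes on $L$. \epf

Each of the remaining two obstructions comes from a single point of $V$.

\begin{proposition}\label{prop:corank}
If $L$ determines $B$, then
\begin{equation}\label{eq:corank}
(c+1)\Big(\frac{tc}{2}-s+1\Big)\leq k.
\end{equation}
Moreover, $m\geq\beta-\min(k/s,\sqrt{k})$.
\end{proposition}

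\pf By Lemma \ref{lem:corank} there is a point $x$ at which $R$ has corank $t$. The local ring $(\Oc,\mathfrak{m})$ of $xH$ at $x$ is regular of dimension $c$. Row and column operations over $\Oc$ bring $R$ to the form $\diag(Z,I_{k-t})$, where $Z$ is an $(s+t-1)\times t$ matrix with entries in $\mathfrak{m}$. So $M[x]$ maps onto the quotient of $(\Oc/\mathfrak{m}^3)^t$ by the submodule generated by the rows of $Z$. Each row is killed by $\mathfrak{m}^2$ in $(\Oc/\mathfrak{m}^3)^t$, and so generates a submodule of dimension at most $c+1$. Lemma \ref{lem:modes}(i) gives
\[
k\geq t\binom{c+2}{2}-(s+t-1)(c+1),
\]
which is (\ref{eq:corank}).

If $t\leq2$, then $\beta=e<m$ by Proposition \ref{prop:e}. Let $t\geq3$, and suppose that $g=\beta-m=c-2s/t$ is positive. Then (\ref{eq:corank}) gives $k\geq ctg/2=sg+tg^2/2$. Hence $g\leq\min(k/s,\sqrt k)$. \epf

The next proposition uses a point where the projection of $V$ along $H$ has a large tangential corank, as in \cite{l,be}.

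\begin{proposition}\label{prop:tangent}
Suppose that $L$ determines $B$. Let $q$ be an integer with $1\leq q\leq c$ and $q(b+q+1)\leq e$. Then
\[
\binom{q+4}{4}-(b+q)\binom{q+2}{2}\leq k.
\]
\end{proposition}

\pf We have $b\geq1$ by Proposition \ref{prop:e}, and $(b+q)(q+1)\leq b+e=m$. So we can choose distinct elements $\eta_{ij}$, $1\leq i\leq b+q$, $0\leq j\leq q$, from $\{y_1-1,\ldots,y_m-1\}$. Put $\zeta_j=z_j-1$, and consider the $(c-q)+(b+q)=s$ functions
\[
\zeta_{q+1},\ldots,\zeta_c,\qquad \eta_{i0}+\sum_{j=1}^q\eta_{ij}\zeta_j\quad(1\leq i\leq b+q).
\]
Let $f_0\in A(2)^s$ be the column of their second order Taylor polynomials in $\sigma_1-1,\ldots,\sigma_n-1$, and let $R_0=\diag(f_0,I_{k-1})$.

For $(R,x)$ near $(R_0,1)$, let $f$ be the Schur complement of the lower right $(k-1)\times(k-1)$ block of $R(x)$. It is a column of length $s$. In the $s\times c$ matrix $\partial f/\partial z$, the block formed by the first $c-q$ rows and the last $c-q$ columns is invertible. Let $S$ be its Schur complement. When $R=R_0$, the entries of $f$ and $S$ vanish at $x=1$, and their linear parts there are $\zeta_{q+1},\ldots,\zeta_c$ and all the $\eta_{ij}$. These are independent. By persistence, for very general $R$ there is a point $x$ at which the lower right block of $R$ is invertible, $f$ vanishes, and $\partial f/\partial z$ has rank $c-q$.

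Let $\Oc$ be the local ring of $xH$ at $x$. The localisation of $M[x]$ at $x$ is $\Oc/(f)$. Dividing first by $c-q$ entries of $f$ with independent differentials, we see that it is the quotient of a regular local ring of dimension $q$ by $b+q$ elements in the square of its maximal ideal. Modulo the fifth power of the maximal ideal, this regular ring has dimension $\binom{q+4}{4}$ over $\C$, and each of these elements generates an ideal of dimension at most $\binom{q+2}{2}$. Now apply Lemma \ref{lem:modes}(i). \epf

\section{Determining rank of a very general system}

We now show that a sub-lattice a little above the thresholds $\alpha$ and $\beta$ does determine the system. The modes that must be excluded generate finite dimensional modules. So we first estimate the dimensions of some families of finite algebras, and then compare these dimensions with the number of conditions that a mode imposes on $R$.

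Let $\mathcal{A}_j$ be the variety of commutative, associative, unital algebra structures on $\C^j$; it is studied by Poonen \cite{p}. By a {\em family} we mean a $GL_j$-stable constructible subset $\F$ of $\mathcal{A}_j$ defined over $\Qb$. An abstract algebra belongs to $\F$ if it is isomorphic to a member of $\F$. We say that $\F$ has {\em excess at most} $\xi$ if $\dim\F\leq j^2+\xi$.

We use the following results.

\medskip

\noindent Theorem (Fogarty \cite{f}; Cartwright-Erman-Velasco-Viray \cite[Theorem 1.1]{cevv}): The Hilbert scheme of $j$ points in $\C^q$ has dimension $qj$ if $q=2$, and also if $j\leq8$.

\begin{lemma}\label{lem:algebras}
(i) $\mathcal{A}_j$ has excess at most $j(j-1)(j-2)/2$.

(ii) $\mathcal{A}_j$ has excess at most $0$ if $j\leq8$. For every $j$, the family of algebras generated by two elements has excess at most $0$.
\end{lemma}

\pf (i) The unit depends on $j$ parameters. The multiplication is then determined by its restriction to a complement of the unit, and this depends on $j\binom{j}{2}$ parameters. The sum is $j^2+j(j-1)(j-2)/2$.

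(ii) This is the comparison with the Hilbert scheme made in \cite{p}. Let $\F$ be the family of algebras generated by $q$ elements. The pairs consisting of a member of $\F$ and a generating $q$-tuple form a set of dimension $\dim\F+qj$. It maps to the Hilbert scheme of $j$ points in $\C^q$, and the fibres are $GL_j$-orbits. Apply the above theorem with $q=j$, or with $q=2$. \epf

The socle of a finite local algebra $(E,\mathfrak{n})$ is the annihilator of $\mathfrak{n}$. The next estimate is the source of the threshold $\beta$.

\begin{lemma}\label{lem:small}
Let $j,r\geq2$. Let $\F\subset\mathcal{A}_j$ be the family of local algebras $(E,\mathfrak{n})$ whose socle has dimension at most $t$, and which satisfy $\dim uE\leq r$ for every $u\in\mathfrak{n}$. Then $\F$ has excess at most $(t/2-1)j^2+2r^2j$. Moreover, $j\leq\dim(\mathfrak{n}/\mathfrak{n}^2)+r^2$ for every $E$ in $\F$.
\end{lemma}

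\pf Choose $u\in\mathfrak{n}$ for which $p=\dim uE$ is largest, so that $1\leq p\leq r$. The annihilator $K$ of $u$ is contained in $\mathfrak{n}$, and has dimension $j-p$.

We claim that $\mathfrak{n}K\subset uE$. The argument is the one that Flanders \cite{fl} used for spaces of matrices of bounded rank. Let $ug_1,\ldots,ug_p$ be a basis of $uE$, and suppose that $u'g\notin uE$ for some $u'\in\mathfrak{n}$ and $g\in K$. For small $\epsilon\neq0$, the ideal generated by $u+\epsilon u'$ contains the $p+1$ independent elements $(u+\epsilon u')g_i$ and $u'g=\epsilon^{-1}(u+\epsilon u')g$. This contradicts the choice of $u$.

It follows that $\mathfrak{n}K^2\subset uK=0$. Thus $K^2$ lies in the intersection $S$ of $uE$ with the socle, and $\dim S\leq t$.

We now count parameters, for fixed values of $p$ and $\dim S$. The unit, the flag $K\subset\mathfrak{n}$ and the flag $S\subset uE$ depend on at most
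\[
j+\big(p(j-p)+p-1\big)+\big(p(j-p)+p^2/4\big)\leq j+2pj
\]
parameters. Fix these data, and a complement $C$ of $K$ in $\mathfrak{n}$, so that $\dim C=p-1$. The multiplication is determined by three linear maps
\[
\operatorname{Sym}^2C\rightarrow E,\qquad C\otimes K\rightarrow uE,\qquad\operatorname{Sym}^2K\rightarrow S.
\]
They depend on at most $\binom p2j$, $p(p-1)j$ and $tj^2/2$ parameters respectively. The total is at most
\[
tj^2/2+\big(\tfrac32p^2+\tfrac12p+1\big)j\leq tj^2/2+2r^2j,
\]
because $p\leq r$ and $r\geq2$. This is the first assertion.

Finally $\mathfrak{n}^2\subset C^2+uE$, so that $1+\dim\mathfrak{n}^2\leq1+\binom p2+p\leq r^2$. This is the second. \epf

Let $\Delta\subset\Z^n$ consist of $0$ and the $n$ unit vectors. We call a finite dimensional $A$-submodule $N$ of some $B[x]$ {\em visible} if no nonzero element of $N$ vanishes on $\Delta$. Submodules of a visible module are visible. Below, $E^*$ denotes the $\C$-linear dual of an algebra $E$, regarded as an $E$-module.

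\begin{proposition}\label{prop:count}
Let $R$ be very general, and let $N\subset B[x]$ be visible, of dimension $j\geq1$. Suppose that $E=A/\ann N$ belongs to a family $\F$ of excess at most $\xi$, and that $N$ is isomorphic to $E$ or to $E^*$. Then
\begin{equation}\label{eq:exist}
bj-\xi\leq m.
\end{equation}
If moreover $N=Aw$ with $w(0)=0$, then
\begin{equation}\label{eq:vanish}
(b-1)j-\xi\leq m-k-1.
\end{equation}
\end{proposition}

\pf For $D\in\F$ write $N_D=D$ if $N\simeq E$, and $N_D=D^*$ otherwise. Let $P$ be the set of triples $(D,\psi,\phi)$ such that

\smallskip

(a) $D\in\F$, and $\psi:A\rightarrow D$ is a surjective algebra homomorphism with $\psi(A_L)\subset\C\cdot1$;

(b) $\phi:N_D\rightarrow\C^k$ is linear, and for each nonzero $u\in N_D$, the function $w_u(a)=\phi(\psi(\sigma^a)u)$ does not vanish identically on $\Delta$.

\smallskip

\noindent The map $\psi$ is determined by the images of the coordinates (\ref{eq:yz}). Each $\psi(z_i)$ depends on at most $j$ parameters. Each $\psi(y_i)$ is a scalar multiple of a $\nu_i$-th root of unity in $D$. There are finitely many such roots, as they are scalars in each local factor of $D$. So $\psi(y_i)$ depends on one parameter, and
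\[
\dim P\leq(j^2+\xi)+(m+cj)+kj.
\]

A row $(g_1,\ldots,g_k)\in A(d)^k$ annihilates all the $w_u$ if and only if the functional $u\mapsto\sum_i\phi_i(\psi(g_i)u)$ on $N_D$ is zero. By (b), these functionals have no common zero other than $0$, so they fill the dual of $N_D$. Hence the requirement that all the $w_u$ lie in $B$ imposes exactly $\ell j$ independent linear conditions on $R$. Let $P_R$ be the set of triples that meet this requirement. It is nonempty, because it contains the triple given by $N$, with $\phi$ the evaluation at $0$. As $\ell-k-c=b-1$, counting gives
\begin{equation}\label{eq:fibre}
\dim P_R\leq j^2+\xi+m-(b-1)j.
\end{equation}

The group $GL_j$ preserves $P_R$, and it acts freely on the pairs $(D,\psi)$ since $\psi$ is surjective. With $(D,\psi)$ fixed, we may also replace $\phi$ by $u\mapsto\phi(gu)$ for any unit $g$ of $D$. By (b), distinct units give distinct maps. Thus $\dim P_R\geq j^2+j$, and (\ref{eq:exist}) follows.

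For (\ref{eq:vanish}) we identify $w$ with $1\in E$, and add the condition $\phi(1)=0$ to the definition of $P$. This lowers the bound (\ref{eq:fibre}) by $k$. We can still use $GL_j$ and the scalar units $g$, so now $\dim P_R\geq j^2+1$. \epf

\begin{thm}\label{thm:suff}
Let $R$ be very general, and let $L$ be an admissible sub-lattice of rank $m\geq\max(\alpha,e+1)$. Then $L$ determines $B$ in each of the following cases:

(i) $k\leq7$, or $s\leq3$, or $e\leq5$;

(ii) $m\geq\beta+3\lceil m^{1/3}\rceil^2$;

(iii) $t\geq3$ and $m\geq\beta+98(n/s)^2$.
\end{thm}

\pf Suppose that $L$ does not determine $B$. By Lemmas \ref{lem:finite} and \ref{lem:modes}, all the $B[x]$ are finite dimensional, and there is a nonzero mode $w\in B[x]$ with $w(0)=0$. Choose $w$ so that $j=\dim Aw$ is least, and let $E=A/\ann w\simeq Aw$. This algebra is a quotient of $\C[xH]$, so each of its local factors has embedding dimension at most $c$. The socle of a local factor corresponds to exponential trajectories at one point of $T$. So it has dimension at most $t$, by Lemma \ref{lem:corank}.

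The only elements of $Aw$ that vanish at $0$ are the scalar multiples of $w$. Indeed, let $uw$ be such an element, with $u\in E$, and choose $\lambda\in\C$ so that $u-\lambda$ is not a unit. Then $(u-\lambda)w$ vanishes at $0$ and generates a smaller module, so it is zero. It follows that $j\leq k+1$.

If all the $\sigma_iw$ were scalar multiples of $w$, then $w$ would be an exponential trajectory that vanishes at $0$, and hence zero. So $j\geq2$. By the previous paragraph this also shows that $w$ does not vanish on $\Delta$, and therefore that $Aw$ is visible.

We have $b\geq1$, and the hypothesis $m\geq\alpha$ says that $m-k-1\leq2b-3$. By (\ref{eq:vanish}),
\begin{equation}\label{eq:star}
E \text{ belongs to no family of excess at most } (b-1)(j-2).
\end{equation}

\smallskip

\noindent {\em Case} (i). By (\ref{eq:star}) and Lemma \ref{lem:algebras}(ii), $j\geq9$, and $E$ is not generated by two elements. The first fact excludes $k\leq7$. If $s\leq3$, then $c\leq2$, so every local factor of $E$ is a quotient of $\C[X,Y]$. Placing these factors at distinct points of $\C^2$ shows that $E$ is such a quotient too, contrary to the second fact.

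There remains the case $s\geq4$, $e\leq5$. Now $n<2(s+1)$, so $t=1$. Every local factor of $E$ then has a one dimensional socle, and hence $Aw\simeq E\simeq E^*$. Let $E'$ be a quotient algebra of $E$ of dimension 8. Then $E'^*$ is isomorphic to a submodule of $Aw$, which is visible. By (\ref{eq:exist}), with $\xi=0$, we get $8b\leq m=e+b$. Thus $e\geq7$, a contradiction.

\smallskip

\noindent {\em Cases} (ii) {\em and} (iii). Set $\theta=\max(t,2)/2-1$, so that $\beta=n-s/(1+\theta)$. We show below that there is an integer $r\geq2$ such that
\begin{equation}\label{eq:dagger}
i\,(b-2r^2-\theta i)>m\qquad\text{for all integers $i$ with } r<i\leq c+r^2.
\end{equation}
Assume this for now. Taking $i=r+1$ gives $b>2r^2$. If $j\leq r$, then $j(j-1)/2\leq b-1$, and Lemma \ref{lem:algebras}(i) contradicts (\ref{eq:star}). So $j>r$.

Among the $w'\in Aw$ with $\dim Aw'>r$, choose one for which $i=\dim Aw'$ is least. Let $E'=A/\ann w'$, a quotient of $\C[xH]$. By this choice, $\dim uE'\leq r$ for every non-unit $u$ of $E'$.

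If $E'$ is local, then as before its embedding dimension is at most $c$, and its socle has dimension at most $t$. So Lemma \ref{lem:small} applies to it. If $E'$ is not local, then it has an idempotent $u\neq0,1$, and $i=\dim uE'+\dim(1-u)E'\leq2r\leq r^2$. Then $\mathcal{A}_i$ has excess at most $2r^2i$, by Lemma \ref{lem:algebras}(i). In both cases $i\leq c+r^2$, and $E'$ belongs to a family of excess at most $\theta i^2+2r^2i$. As $Aw'$ is visible, (\ref{eq:exist}) gives $i(b-2r^2-\theta i)\leq m$. This contradicts (\ref{eq:dagger}).

It remains to find $r$. In case (ii), let $r=\lceil m^{1/3}\rceil$. As $m\geq1$ and $\beta\geq0$, the hypothesis gives $m\geq3$, so $r\geq2$. It also gives
\[
b-\theta c=s-(1+\theta)c\geq3(1+\theta)r^2.
\]
Hence $b-2r^2-\theta i\geq r^2$ for $i\leq c+r^2$, and the left side of (\ref{eq:dagger}) exceeds $r^3\geq m$.

In case (iii), let $r=\lfloor6n/s\rfloor+1\leq7n/s$, and let $\Lambda=2s/t$. The hypothesis gives $c\leq\Lambda-2r^2$. Hence $\Lambda\geq2r$, and $b=s-c\geq\theta\Lambda+2r^2$. The integers $i$ in (\ref{eq:dagger}) lie between $r$ and $\Lambda-r$. Since $\theta/t\geq1/6$, we get
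\[
i\,(b-2r^2-\theta i)\geq\theta i(\Lambda-i)\geq\frac{\theta r\Lambda}{2}\geq\frac{rs}{6}>n\geq m.
\]
This proves (\ref{eq:dagger}) in both cases. \epf

We now combine this theorem with the obstructions of Section 3.

\begin{thm}\label{thm:main}
Let $d\geq2$ and $1\leq s\leq n$. Let $\rho$ be the determining rank of the system defined by a very general matrix in $\M_{\ell,k}(d)$, and set $\rho^*=\min\{n,\max(\alpha,\beta)\}$.

(i) In all cases, $\rho\geq\min\{n,\max(\alpha,e+1)\}$. Equality holds if $k\leq7$, or $s\leq3$, or $e\leq5$, and in particular if $n\leq9$. It also holds if $\alpha\geq\beta+3\lceil(2e+1)^{1/3}\rceil^2$.

(ii) In all cases,
\[
-\min(k/s,\sqrt k)\ \leq\ \rho-\rho^*\ \leq\ 3\lceil n^{1/3}\rceil^2+1.
\]
Thus $\rho=\rho^*+O(n^{2/3})$ for $k\leq n^{4/3}$, with an absolute implied constant. If $t\geq3$, then also $\rho-\rho^*\leq98(n/s)^2+1$.

(iii) There is an absolute constant $e_0$ such that, if $s\geq e\geq e_0$ and $e<k\leq e^{4/3}$, then $\rho^*\leq e+1$ and
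\[
e+\tfrac14e^{2/3}\ \leq\ \rho\ \leq\ e+4e^{2/3}.
\]
Taking $s=e$ shows that the exponent $2/3$ in (ii) cannot be lowered.
\end{thm}

\pf For every $m$ with $e<m<n$ there is an admissible sub-lattice of rank $m$, namely a coordinate sub-lattice. We apply Theorem \ref{thm:suff} to these. When the rank $m$ in question is at least $n$, we use the bound $\rho\leq n$ instead.

(i) The lower bound follows from Propositions \ref{prop:e} and \ref{prop:double}. For equality take $m=\max(\alpha,e+1)$, which is at most $2e+1$, in cases (i) and (ii) of Theorem \ref{thm:suff}. If $n\leq9$, then $s\leq3$ or $e\leq5$.

(ii) The lower bound follows from Propositions \ref{prop:double} and \ref{prop:corank}. For the upper bounds, take $m=\max(\alpha,\lceil\beta\rceil+3\lceil n^{1/3}\rceil^2)$ in case (ii) of Theorem \ref{thm:suff}, and $m=\max(\alpha,\lceil\beta+98(n/s)^2\rceil)$ in case (iii). Both ranks exceed $e$, as $\beta\geq e$.

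(iii) Here $n\leq2s$, so $t=1$ and $\beta=e$. Also $\alpha\leq e+1$. For large $e$, the rank $m=\lfloor e+4e^{2/3}\rfloor$ satisfies condition (ii) of Theorem \ref{thm:suff}, and this gives the upper bound.

Suppose that a sub-lattice with $b<\frac14e^{2/3}$ determines $B$, and let $q=\lfloor3e^{1/3}\rfloor$. For large $e$ we have $q\leq s-b=c$, and $q(b+q+1)\leq\frac34e+O(e^{2/3})\leq e$. Proposition \ref{prop:tangent} gives
\[
k\geq\Big(\frac{27}{8}-\frac98-o(1)\Big)e^{4/3},
\]
which contradicts $k\leq e^{4/3}$. \epf

\begin{corr}\label{cor:56}
In the setting of Theorem \ref{thm:main}, there is an absolute constant $C$ such that $\rho=\min(n,\,2e+2-k)$ whenever $k\leq\frac56e-Ce^{2/3}$. No such statement holds with a constant larger than $\frac56$.
\end{corr}

\pf If $t\leq2$, then $\beta=e$. If $t\geq3$, then the definition of $t$ gives $(t-1)s\leq e$, so that
\[
\beta-e=\frac{t-2}{t}\,s\leq\frac{t-2}{t(t-1)}\,e\leq\frac e6.
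\]
The last inequality amounts to $(t-3)(t-4)\geq0$. Thus $\alpha-\beta\geq\frac56e-k$ in all cases, and Theorem \ref{thm:main}(i) gives the first assertion.

Now fix $\kappa$ with $\frac56<\kappa<1$. For large $s$, take $n=3s+6$ and $k=\lfloor\kappa e\rfloor$. Then $t=3$, $e=2s+6$ and $\beta=\frac76e-1$. By Theorem \ref{thm:main}(ii), $\rho=\frac76e+O(1)$, whereas $\alpha=(2-\kappa)e+O(1)$ is smaller. \epf

\noindent {\bf Example}: Let $n=\ell=30$ and $k=23$. Then $s=8$, $e=22$, $t=3$ and $\alpha=e+1=23$. A sub-lattice of rank 23 has $c=7$, and the left side of (\ref{eq:corank}) equals $28>k$. So $\rho\geq24$. The least $n$ for which the bound in Theorem \ref{thm:main}(i) can be strict therefore lies between 10 and 30.

\medskip

\noindent Remark: For each fixed $L$, the conclusions of Section 3 and of Theorem \ref{thm:suff} hold on a dense Zariski open subset of $\M$. For Section 3 this is part of persistence. For Theorem \ref{thm:suff}, note that $L$ determines $B$ if and only if $A_L^k+A^\ell R=A^k$. This holds as soon as the left side contains the products of the $\sigma_i^{\pm1}$ with the standard basis vectors of $A^k$. For very general $R$, these finitely many linear equations are solvable over $\C$, hence over the field generated by the coefficients of $R$. The solutions then specialise to a Zariski open set. So all our upper bounds for $\rho$ hold on a dense Zariski open set. If only coordinate sub-lattices are allowed, as in the definition of the degree of autonomy in \cite{sr}, then so does the whole of Theorem \ref{thm:main}.

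\section{Efficiency of controllers}

Attaching a controller to a plant appends rows to its matrix of laws. Suppose that the aim is a nonzero controlled system which is determined on a sub-lattice of a given rank $m$. We compare the total number of laws that this requires in the best case with the number it requires when the combined matrix is very general.

\begin{thm}\label{thm:laws}
Let $1\leq m<n$.

(i) The least $\ell$ for which some nonzero system with $k$ attributes and $\ell$ laws has $\rho\leq m$ is $n-m+k-1$.

(ii) Let $d\geq2$. The least $\ell$ for which a very general matrix in $\M_{\ell,k}(d)$ has $\rho\leq m$ is at least
\[
\max\Big\{\,n-m+k,\ \ n+\Big\lceil\frac{k-m}{2}\Big\rceil\,\Big\},
\]
and is equal to this number if $k\leq7$ or $n\leq9$.
\end{thm}

\pf (i) If $L$ determines a system, then $M$ is a quotient of $A_L^k$, so $\dim V\leq\operatorname{rank}L$. For a nonzero system with $\rho\leq m$, the variety $V$ is therefore nonempty, of codimension at least $n-m\geq1$. Hence $\ell\geq k$, and Macaulay's bound gives $\ell-k+1\geq n-m$. Equality is attained by the laws $(\sigma_i-1)w_1=0$, $1\leq i\leq n-m$, and $w_2=\cdots=w_k=0$.

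(ii) The displayed number lies between $k$ and $n+k-1$, and by (i) we need only consider $\ell$ in this range. The inequalities $m\geq e+1$ and $m\geq\alpha$ read $\ell\geq n-m+k$ and $2\ell\geq2n+k-m$. Now apply Theorem \ref{thm:main}(i). \epf

Thus general laws, which are maximally efficient for the degree of autonomy, are never maximally efficient for this purpose. For scalar systems they require exactly $\lfloor m/2\rfloor+1$ more laws than the best choice does.

\medskip

\noindent Remark: The hypothesis $d\geq2$ is needed in Proposition \ref{prop:double}. Two general scalar laws of degree 1 can be solved for $\sigma_n$ and $\sigma_n^{-1}$ in terms of the other shifts. So $\Z^{n-1}\times0$ determines such a system, although $\alpha=2n-3\geq n$ for $n\geq3$.

\medskip

\noindent Remark: When $k$ is much larger than $n^{4/3}$, the two bounds in Theorem \ref{thm:main}(ii) can be far apart. Outside the cases of equality in Theorem \ref{thm:main}(i), the determining rank in this range is left open.

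\end{document}
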